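\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}
\title{What a Network Topology Can Predict}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a deep recurrent network with linear feedback of a given topology can predict the output of a given finite automaton driven by $n$ random symbols. The topology enters through one integer, its feedback rank. For a strongly connected component, this is the number of neurons that disjoint cycles can cover, divided by the period. The automaton enters through its simple groups. We give a formula for the best asymptotic accuracy at each rank, and attain it with bounded depth and logarithmic width. No network with $L$ layers does better until its memory reaches $n^{c/L}$, while width $O(n^{1/L})$ gives perfect prediction. The bound needs no complexity assumption, and allows time-dependent weights and arbitrary computation between layers. For a sequence generated by the Monster group, the accuracy jumps from chance to certainty at feedback rank exactly $196883$. For nonlinear binary neurons the least sufficient rank is $67$.
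\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{recurrent} network is cheap to run and to train when its feedback is simple. Many large recurrent models therefore keep their feedback linear and confine it to small blocks. They rely on width, depth and nonlinear maps between layers to make up the difference. A designer needs to know what this economy costs in accuracy.

Macleod \cite{Mac} proposed to approach such questions through semigroup theory. One feeds random symbols to a finite automaton, and relates the simple groups inside it to the topologies that can predict its output. He expected that a sequence made from the Monster would defeat any network lacking sufficient size and connectedness, and left the criteria open. We find the criteria, for every finite automaton. We do not use the relation between weighted majority and back propagation asserted in that paper.

The relevant measure of connectedness is the following.

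\begin{definition}[Feedback rank]
A \emph{motif} is a strongly connected directed graph $D$ with at least one arc. Loops are allowed. Let $\nu(D)$ be the largest number of vertices covered by vertex-disjoint cycles, and let the period $d(D)$ be the greatest common divisor of the cycle lengths. The \emph{feedback rank} of $D$ is the integer
\begin{equation}
r(D)=\nu(D)/d(D).
\end{equation}
\end{definition}

A completely connected graph on $k$ neurons has rank $k$. A directed ring on $k$ neurons has rank $1$, and adding a single loop raises this to $k$. A hub with any number of two-way spokes has rank $1$.

We show that a network of rank $r$ can follow a nonabelian simple group exactly when that group is a quotient of a finite group of orthogonal $r\times r$ matrices. Any other nonabelian simple group is hidden from it, together with the parts of the automaton that this group controls. A bounded number of layers of width and precision $n^{o(1)}$ recovers none of the hidden information.

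The classical result in this area is the Krohn--Rhodes theorem \cite{KR}, which decides when a fixed cascade of finite machines simulates an automaton on all inputs. Analogues for linear recurrent networks appear in \cite{Sarrof,Grazzi,Shak,Shikder}. Closest to our thresholds are \cite{Sarkar}, which relates exact orthogonal realisations of a group to its representations, and \cite{Orbit}, which shows that continuous stacks with blocks of size at most two cannot decide $A_5$. Impossibility results of this kind concern exact computation by a fixed network. Our networks are built for a given length $n$, grow with $n$, and may make errors.

Growing networks have mostly been studied through circuit complexity \cite{Liu,Merrill}, assuming $\mathrm{TC}^0\ne\mathrm{NC}^1$. That method stops at rank $3$, since three neurons can follow $A_5$, whose word problem is already $\mathrm{NC}^1$-complete \cite{Barr}. In particular it cannot distinguish $A_5$ from the Monster. The unconditional quantitative bounds of \cite{CPW,Zubic} concern the composition of large function tables, rather than a fixed automaton.

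Our proof removes one layer at a time. It restricts the input so that the layer does the same thing whatever the answer is. Several ingredients are borrowed. The scheme resembles random projections \cite{RST} and the layerwise argument of \cite{CPW}, and affine summaries of time intervals are used in \cite{Zubic}. The link between disjoint cycles and the rank of long products is due to Poljak \cite{Poljak}; see \cite{Gad} for finite alphabets. Deriving a spectral gap from short words is standard \cite{DSC}, and shrinking by commutators is the idea behind almost laws \cite{Thom}. The main new step is Lemma~\ref{freeze}, which freezes many time-varying, possibly singular, matrix products at once at polynomial cost.

\section{Prediction using layered networks}

A directed graph splits into strongly connected components, and these can be arranged in layers. We take the components as our units.

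\begin{definition}[The network]
A network for inputs $a_1\ldots a_n$ has $L$ layers. Each layer has at most $w$ neurons, grouped into \emph{cells}. A cell holds a real vector, with $h_0=0$ and
\begin{equation}\label{rec}
h_t=W_th_{t-1}+v_t .
\end{equation}
\begin{itemize}
\item The \emph{gate} $W_t$ and the \emph{offset} $v_t$ are arbitrary functions of $t$, of $a_t$, and of the readings of all lower layers at times $t-1$ and $t$.
\item A cell is \emph{passive} if its gate depends on $t$ alone. Every other cell has a motif, and $(W_t)_{ji}=0$ unless $i\to j$ is an arc of it. The \emph{rank} of the network is the largest rank of these motifs.
\item The network has \emph{precision} $p\ge\log_2n\ge2$. A \emph{reading} of a cell at time $t\ge1$ is any vector within $2^{-p}$ of $h_t$. Readings at time $0$ are exact. For all inputs and readings, the offsets and the products $W_tW_{t-1}\cdots W_{t'}$ have norm at most $2^p$.
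\item The \emph{prediction} is a probability distribution on answers. It is an arbitrary function of $a_n$ and the readings at time $n$.
\end{itemize}
We call $s=wp$ the \emph{memory}. The \emph{score} on an input is the infimum, over readings, of the probability given to the correct answer. The \emph{accuracy} is the mean score on a uniformly random input.
\end{definition}

Real diagonal recurrences have rank $1$, complex diagonal ones have rank $2$, and dense $k\times k$ blocks have rank $k$. Passive cells may have any wiring, so convolutions and sliding windows are limited only by memory.

Some notion of precision is unavoidable, since one exact real number can store the whole input. Ours says that the answer must not rely on errors smaller than $2^{-p}$. It also covers ordinary networks in exact arithmetic. Suppose that $w\le2^p$, and that the gates, offsets and prediction are $2^p$-Lipschitz in the readings. Subtracting two copies of \eqref{rec} shows that a layer magnifies a change in the lower readings by at most $2^{O(p)}$. At a suitable precision $O(Lp)$, all readings therefore give a prediction within $2^{-p}$ of the exact one.

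\section{Relative Complexity}

Fix a finite automaton with starting state $q_0$ and an output $o(q)$ at each state. The correct answer is the output after $a_1\ldots a_n$ has been read. We ask:
\begin{quotation}
\textbf{``What is the best accuracy that a network of rank $r$ can reach on this automaton?''}
\end{quotation}

\begin{definition}[Small groups]
For a nonabelian finite simple group $S$, let $\kappa(S)$ be the least $k$ such that $S$ is a quotient of a finite subgroup of the orthogonal group $O(k)$. Given $r\ge1$, a simple group is \emph{small} if it is abelian or has $\kappa(S)\le r$. For a finite group $G$, let $N_r(G)$ be the least normal subgroup whose quotient has only small composition factors.
\end{definition}

The subgroup $N_r(N_r(G))$ is normal in $G$, and its quotient has only small composition factors, so it equals $N_r(G)$. Thus $N_r(G)$ has no small simple quotient. In particular it is perfect: each element is a product of commutators.

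Let $\M$ be the monoid of maps on states induced by words, and write $[a_1\ldots a_n]=a_n\circ\cdots\circ a_1$. Let $J$ be its minimal ideal, and fix an idempotent $e\in J$. It is standard that $J=\M e\M$ is a simple semigroup, and that $G=e\M e$ is a group with identity $e$. Put $N=N_r(G)$.

\begin{definition}[Classes]
The \emph{class} of $m=m_1em_2\in J$ is $\langle m\rangle=m_1Nm_2$.
\end{definition}

\begin{lemma}\label{classes}
The class does not depend on the factorisation, and $x\mapsto m_1xm_2$ is injective on $N$. The classes partition $J$ and satisfy $\langle m'mm''\rangle=m'\langle m\rangle m''$ for $m',m''\in\M$. They form a semigroup $\bar J$ whose maximal subgroups are isomorphic to $G/N$.
\end{lemma}
\begin{IEEEproof}
We have $em_2\M m_1e=G$, so $m\M m=m_1Gm_2$. For $g\in G$,
\[
e(m_1gm_2)e=(em_1e)\,g\,(em_2e).
\]
This gives injectivity. Since $N$ is normal, it also gives
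\[
m_1Nm_2=\{m'\in m\M m:\ em'e\in(eme)N\},
\]
which depends only on $m$. A member $m_1xm_2$ has class $m_1xNm_2=\langle m\rangle$, so the classes partition $J$. The product rule follows from the definition. Finally, $\bar J$ is a finite simple semigroup, so all its maximal subgroups are isomorphic to $\langle e\rangle\bar J\langle e\rangle=G/N$.
\end{IEEEproof}

For $m\in J$, let $\beta(m)$ be the relative frequency of the most common value of $o(m'q_0)$ as $m'$ runs over $\langle m\rangle$. Put $\beta(m)=1$ outside $J$, and define
\begin{equation}
\alpha_r(n)=\E\,\beta([a_1\ldots a_n]).
\end{equation}
This is the mean of a fixed function of a finite Markov chain. As a function of $r$ it is a staircase, with steps only at the numbers $\kappa(S)$ for composition factors $S$ of $G$. The Appendix works out some cases.

\section{Revealing the Simple Groups}

\begin{theorem}\label{main}
Fix a finite automaton and $r\ge1$.
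\begin{enumerate}
\item[(a)] There is a constant $C$ such that every network of rank at most $r$, with $L$ layers and memory $s$ satisfying $s^{CL}\le n$, has accuracy at most
\[
\alpha_r(n)+2^{-s}.
\]
\item[(b)] For every motif $D$ of rank $r$ there is a network made of copies of $D$, with $O(1)$ layers and with width and precision $O(\log n)$, whose accuracy is at least $\alpha_r(n)-1/n$.
\item[(c)] For every motif $D$ and every $L$ there is a network made of copies of $D$, with $L$ layers, width $O(n^{1/L})$ and precision $O(\log n)$, whose accuracy is $1$.
\end{enumerate}
\end{theorem}

In (a), the cells may have different motifs, and these may grow with $n$. In (b) and (c), the constants depend on the automaton and on $D$. If $\alpha_r(n)$ stays away from $1$, then at polylogarithmic memory the depth needed to beat it by a constant is $\Theta(\log n/\log\log n)$.

If $N$ is trivial then $\alpha_r(n)=1$ and there is nothing to prove in (a). Until (a) is proved we assume that $N$ is nontrivial, and we write $1$ for its identity. Constants depend only on the automaton and on $r$. The parameters $P$ and $R$ below are integers.

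\subsubsection*{Feedback Rank}

The vertices $V$ of a motif of period $d$ split into sets $V_i$, $i\in\mathbb Z/d$, with all arcs going from $V_i$ to $V_{i+1}$. A cell therefore splits into $d$ independent \emph{strands}, the $i$th of which occupies $V_{i+t}$ at time $t$.

\begin{lemma}\label{rank}
Let $D$ be a motif of rank $r$.
\begin{enumerate}
\item[(i)] Unroll a strand through $2|V|^2$ or more time steps. Some $r$ or fewer vertices meet every path from the first time to the last. Hence the product of the gates has rank at most $r$ on the strand.
\item[(ii)] There are $r$ vertices of $D$ with the following property. For each finite $H\subset\GL_r(\R)$ there is a $T$ such that every member of $H$, placed on these vertices and extended by zero, is a product of exactly $T$ gates supported on $D$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Choose a multiple $T$ of $d$ with $|V|^2<T\le2|V|^2$. Suppose $\rho$ vertex-disjoint paths cross the first $T$ steps, so that $\rho\le|V|$. Each is a walk in $D$, and decomposes into cycles and a path of fewer than $|V|$ arcs. Together the cycles have at least $\rho(T-|V|)$ arcs, and they pass through each vertex at most $T/d$ times.

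Scaling by $d/T$ gives a circulation with unit vertex capacities and total value at least $d\rho(1-|V|/T)$. By integrality of circulations, disjoint cycles cover at least this many vertices. Thus $\rho-r\le\rho|V|/T<1$. Menger's theorem now gives the cut. For given gates, the final values are determined by the values on the cut.

(ii) Take disjoint cycles covering $dr$ vertices, and put a token on each of the $r$ covered vertices of $V_0$. The tokens advance one arc per step, and all return home after some number $T_0$ of steps. The \emph{idle} gate has weight $1$ on the arcs that the tokens are using, and $0$ elsewhere. Changing one weight rescales one token.

A \emph{hop} from $i$ to $j\ne i$ is a walk that starts at token $i$ at some time, advances one arc per step, and next meets a token when it meets $j$. Give its first arc weight $c$ and its other arcs weight $1$, at the appropriate times, and idle until a multiple of $T_0$. The result is the elementary matrix that adds $c$ times coordinate $i$ to coordinate $j$.

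Since $D$ has period $d$, any home vertex is joined to any other by a walk whose length is a multiple of $T_0$. Cutting this walk where it meets tokens shows that any token is joined to any other by a sequence of hops. Commutators of the corresponding elementary matrices give all elementary matrices. With the rescalings, their products give all of $\GL_r(\R)$. Idling makes finitely many such products equal in length.
\end{IEEEproof}

\subsubsection*{Transversals}

For $x\in N^b$ put $\pi(x)=x_b\cdots x_1$.

\begin{definition}
A \emph{transversal} is a map $\tau:N\to N^b$ with $\pi(\tau(y))=y$ for all $y$. A family of transversals \emph{covers $N^b$ with loss $\eta$} if the uniform distribution on $N^b$ is a nonnegative combination of the uniform distributions on their images, plus a nonnegative measure of mass at most $\eta$.
\end{definition}

We use three operations on covers.
\begin{enumerate}
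\item \emph{Fixing.} Fix all coordinates outside a nonempty set. Then $\pi(x)$ is a constant times the product of fixed conjugates of the free coordinates. We rename these conjugates as the coordinates. A transversal in the free coordinates is then, after reindexing, a transversal of $N^b$. So it suffices to find a cover for each value of the fixed coordinates.
\item \emph{Nesting.} Cover each of $M$ consecutive blocks with loss $\eta$. For each choice of their transversals, cover the space $N^M$ of indices with loss $\eta'$. Substitution gives a cover of the whole with loss $M\eta+\eta'$.
\item \emph{Discarding.} Removing all transversals that meet a set of probability $\delta$ adds at most $|N|\delta$ to the loss.
\end{enumerate}

Consider group words in symbols $z_x$, $x\in N$. A \emph{word system of length $\ell$} is a family $(u_y)_{y\in N}$ of words of length at most $\ell$ such that the substitution $z_x\mapsto x$ sends $u_y$ to $y$. For a map $f$ from $N$ to a group, let $u_y(f)$ be the result of substituting $z_x\mapsto f(1)^{-1}f(x)$.

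The next lemma says that if some word system is almost trivial in a second group, then products in that group reveal almost nothing about $\pi$.

\begin{lemma}\label{decouple}
Let $\Gamma$ be a Lie group, possibly finite, with left Haar measure $\mu$. Let $f_1,\ldots,f_b:N\to\Gamma$, and put $F_t(x)=f_t(x_t)\cdots f_1(x_1)$. Let $B,B'$ have finite positive measure, with $F_b(x)B\subset B'$ for all $x$. Suppose a word system of length $\ell$ satisfies
\[
\mu\big(u_y(f_t)F_{t-1}(x)B\ \triangle\ F_{t-1}(x)B\big)\le\theta^2\mu(B)
\]
for all $t,x,y$. Then the transversals with $\bigcap_yF_b(\tau(y))B\ne\emptyset$ cover $N^b$ with loss
\[
|N|^{3/2}\sqrt{\mu(B')/\mu(B)}\ \max\big(2\theta,\ \exp(-b/(16|N|\ell^2))\big).
\]
\end{lemma}
\begin{IEEEproof}
The group $\Gamma\times N$ acts unitarily on $L^2(\Gamma\times N)$ by left translation. Define
\[
\psi_t(z,g)=\E_x\Big[\frac{\mathbf 1[z\in F_t(x)B]}{\mu(B)}
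\Big(\mathbf 1[x_t\cdots x_1=g]-\frac1{|N|}\Big)\Big].
\]
Then $\|\psi_0\|\le\mu(B)^{-1/2}$. Fix $t$, write $\psi=\psi_{t-1}$, and let $U_x$ be translation by $(f_t(x),x)$. We have $\psi_t=\E_{x\in N}U_x\psi$. With $\delta=\max_x\|U_x\psi-U_1\psi\|$,
\begin{equation}\label{drop}
\|\psi\|^2-\|\psi_t\|^2=\E_x\|U_x\psi-\psi_t\|^2\ge\frac{\delta^2}{2|N|}.
\end{equation}

Each $U_1^{-1}U_x$ moves $\psi$ by at most $\delta$, so $(u_y(f_t),y)$ moves it by at most $\ell\delta$. By hypothesis, $(u_y(f_t),1)$ moves it by at most $\Delta=\theta\mu(B)^{-1/2}$. Hence $(1,y)$ moves it by at most $\ell\delta+\Delta$. The mean over $y$ of the translates by $(1,y)$ is zero, so $\|\psi\|\le\ell\delta+\Delta$.

If $\|\psi\|>2\Delta$, then \eqref{drop} gives $\|\psi_t\|^2\le(1-1/(8|N|\ell^2))\|\psi\|^2$. The norms never increase, and so
\[
\|\psi_b\|\le\mu(B)^{-1/2}\max\big(2\theta,\exp(-b/(16|N|\ell^2))\big).
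\]

Let $S_z=\{x:z\in F_b(x)B\}$, and let $c_z(g)$ count its members with $\pi(x)=g$. The uniform distribution on $N^b$ is the integral over $z$ of counting measure on $S_z$, divided by $|N|^b\mu(B)$. The set $S_z$ contains $\min_gc_z(g)$ disjoint transversals. These leave at most $|N|\sum_g|c_z(g)-\bar c_z|$ points, where $\bar c_z$ is the mean of $c_z$. The loss is therefore at most $|N|\,\|\psi_b\|_1$. Since $\psi_b$ is supported on $B'\times N$, Cauchy--Schwarz finishes the proof.
\end{IEEEproof}

\subsubsection*{Approximate Laws}

This is the step that uses the size of the simple groups.

\begin{lemma}\label{law}
Let $\mathcal U$ be a compact set of tuples $U=(U_x)_{x\in N}$ in $\GL_k(\R)$, such that all group words in each tuple have norm at most $k$. Suppose that for no tuple does the closure of the group it generates map continuously onto a simple quotient of $N$. Then there are an open set $\mathcal O\supset\mathcal U$ and a constant $C$ as follows. For every $P\ge2$, some word system of length $P^C$ has
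\[
\|u_y(U)-I\|\le2^{-P}\qquad(y\in N,\ U\in\mathcal O),
\]
where $u_y(U)$ is obtained by substituting $z_x\mapsto U_x$.
\end{lemma}
\begin{IEEEproof}
Call a set of tuples \emph{$\varepsilon$-good} if one word system is within $\varepsilon$ of $I$ throughout it. Fix an expression $y=\prod_i[y_i,y_i']$ for each $y\in N$. From two word systems form a third,
\[
(u*u')_y=\prod_i[u_{y_i},u'_{y_i'}].
\]
This multiplies the length by at most a constant. The inequality
\[
\|[X,Y]-I\|\le2\|X^{-1}\|\,\|Y^{-1}\|\,\|X-I\|\,\|Y-I\|
\]
has two consequences.

First, there is $\varepsilon_0\in(0,1/2)$ such that wherever $u$ is within $\varepsilon\le\varepsilon_0$ of $I$, the system $u*u$ is within $\varepsilon^{3/2}$. Iterating $O(\log P)$ times, an $\varepsilon_0$-good set is $2^{-P}$-good by a system of length $P^{O(1)}$.

Second, the union of two $\varepsilon$-good subsets of $\mathcal U$ is $O(\varepsilon)$-good, because all words are bounded on $\mathcal U$. Combining the two facts, a finite union of $\varepsilon_0$-good subsets of $\mathcal U$ is $\varepsilon$-good for every $\varepsilon>0$.

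Now fix $U\in\mathcal U$, and let $H$ be the closure of the group it generates. Let $E\subset H\times N$ be the closure of the group generated by the pairs $(U_x,x)$; the same compact group is used in \cite{Sarkar}. It projects onto both factors. So $N_0=\{y:(I,y)\in E\}$ is normal in $N$, and $E$ defines a continuous homomorphism from $H$ onto $N/N_0$. The hypothesis forces $N_0=N$. Thus each $(I,y)$ is a limit of words in the pairs, and $U$ has an $\varepsilon_0$-good neighbourhood.

By compactness, $\mathcal U$ is $(\varepsilon_0/2)$-good. By continuity, some open set $\mathcal O\supset\mathcal U$ is $\varepsilon_0$-good. Apply the first consequence to $\mathcal O$.
\end{IEEEproof}

For $1\le k\le r$ we may take $\mathcal U$ to be the compact set of \emph{all} tuples whose words have norm at most $k$. Indeed, $H$ is then conjugate into $O(k)$, and a compact Lie group has a finite subgroup meeting each of its components \cite{BS}. Every finite simple continuous quotient of $H$ is therefore small, whereas no simple quotient of $N$ is small.

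\subsubsection*{Freezing Matrix Products}

A \emph{chain} of dimension $k$ and length $b$ consists of $k$-dimensional real normed spaces $X_0,\ldots,X_b$ and contractions $W_t(x):X_{t-1}\to X_t$ for $x\in N$. A contraction is a linear map of norm at most $1$. The \emph{product} of the chain at $x\in N^b$ is $W_b(x_b)\cdots W_1(x_1)$.

\begin{lemma}\label{freeze}
For each $k\le r$ there is a constant $C$ as follows. Let $P\ge2$, and take at most $P$ chains of dimension $k$ and common length $b\ge P^C$. The transversals on which the product of every chain varies by at most $2^{-P}$ cover $N^b$ with loss $2^{-P}$.
\end{lemma}
\begin{IEEEproof}
Surplus coordinates can be fixed, so one length $P^{O(1)}$ suffices. We use induction on $k$. For $k=0$, fix all coordinates but one. Now let $k\ge1$.

\emph{Step 1: constant or singular.} Let $R\ge P$. We show that a block of length $b_1=R^{C_1}$ is covered, with loss $2^{-R}$, by transversals on which each chain has one of two properties. Either its product varies by at most $2^{-R}$, or each of its products is within $2^{-R}$ of a singular contraction.

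By John's theorem, identify each $X_t$ with $\R^k$ so that its unit ball has the volume of the Euclidean ball, and lies between $k^{-1/2}$ and $k^{1/2}$ times that ball. Call such a norm \emph{standard}. Contractions between standard spaces have $|\det|\le1$ and Euclidean norm at most $k$. The Euclidean and intrinsic operator norms differ by a factor of at most $k$. For each chain put
\[
\lambda_t=1-\E_{x\in N}|\det W_t(x)|.
\]

Call the chain \emph{lossy} if $\sum_t\lambda_t>C_2R$. The mean of $|\det|$ of its product is then $\prod_t(1-\lambda_t)\le\exp(-C_2R)$. By Markov's inequality, the least singular value of the product is at most $\exp(-C_2R/(2k))$, except with probability $\exp(-C_2R/2)$. For large $C_2$, deleting that singular value and rescaling gives a singular contraction within $2^{-R}$. Discarding the exceptions for all lossy chains costs at most $2^{-R-1}$.

It remains to freeze the other chains. Let $\mathcal O$ be as in Lemma~\ref{law}. There is $\delta\in(0,1/2]$ such that
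\begin{equation}\label{near}
\big(W(1)^{-1}W(x)\big)_{x\in N}\in\mathcal O
\end{equation}
whenever the $W(x)$ are contractions between two standard spaces with all $|\det W(x)|\ge1-\delta$. If not, take a convergent sequence of counterexamples with $\delta\to0$, using compactness of the set of standard norms. The limiting maps preserve volume, so they send one unit ball onto the other. The limiting tuple then consists of isometries of one standard norm. It lies in $\mathcal U$, which is a contradiction because $\mathcal O$ is open.

Only $O(R^2)$ positions have $\lambda_t>\delta/|N|$ for some chain that is not lossy. Choose an interval of length $\Omega(b_1/R^2)$ that avoids them, and fix all coordinates outside it. Inside it, \eqref{near} holds, and $|\det W_t(x)|\ge\exp(-2|N|\lambda_t)$. So every partial product $F$ on the interval has $\|F\|\le k$, $|\det F|\ge2^{-O(R)}$ and $\|F^{-1}\|\le2^{O(R)}$.

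Apply Lemma~\ref{decouple} on this interval. Let $\Gamma$ have one factor $\GL_k(\R)$ for each chain that is not lossy. In each factor, let $B$ be the Frobenius ball about $I$ of radius $\rho=2^{-R}/(2k^2)$, and let $B'$ be the set where $\|Z\|\le2k$ and $|\det Z|\ge2^{-O(R)}$. Haar measure has density $|\det Z|^{-k}$, so over all factors
\[
\mu(B')/\mu(B)\le2^{O(R^2)}.
\]
Lemma~\ref{law} gives a word system of length $R^{O(1)}$ with error $2^{-C_3R^2}$. In each factor, $F^{-1}u_y(W_t)F$ is within $\zeta=2^{O(R)-C_3R^2}$ of $I$. Multiplying the ball by it changes only a shell of width $O(\zeta)$, of relative measure $O(\zeta/\rho)$. So we may take $\theta^2=O(R\zeta/\rho)$. Choosing first $C_3$ and then $C_1$ large makes the loss at most $2^{-R-1}$.

If $FB$ meets $F'B$, then $F$ and $F'$ differ by at most $2k\rho$ in Euclidean norm, and so by at most $2^{-R}$ intrinsically. The fixed contractions on either side do not increase this. Step 1 follows.

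\emph{Step 2: a fixed bottleneck.} Take a group of $P+1$ consecutive blocks, each restricted to a transversal from Step 1. For each chain and block, replace the products by the nearby constant contraction or by the nearby singular contractions. Call the block constant or singular for that chain accordingly.

For each chain, mark its first singular block, if there is one. Some block is unmarked. Leave its index $y$ free and fix all the others. If the free block is constant for a chain, then the product of that chain over the group is constant. Otherwise an earlier block is singular, and that block is now fixed. The product over the group then has the form
\begin{equation}\label{bottle}
W'(y)\,Z,
\end{equation}
where $Z$ is a fixed contraction into a normed space of dimension $k-1$, and $W'(y)$ is a contraction out of that space.

\emph{Step 3: lowering the dimension.} Let $b'$ be the length required in dimension $k-1$ with parameter $2P$. Take $b'+P$ groups, with indices $y_1,y_2,\ldots$. For a given chain, let $j_1<\cdots<j_c$ be the groups of the form \eqref{bottle}. If there are none, its product is constant. Otherwise, absorb the constant groups into their neighbours. The product becomes
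\[
W'_{j_c}(y_{j_c})\,\big[Z_{j_c}W'_{j_{c-1}}(y_{j_{c-1}})\big]\cdots\big[Z_{j_2}W'_{j_1}(y_{j_1})\big]\,Z_{j_1}.
\]
Each bracket depends on a single index. With identities at the other positions, the brackets form a chain of dimension $k-1$.

Fix the index $y_{j_c}$ for every chain, and absorb the fixed positions into their neighbours. At least $b'$ positions remain free. By induction we freeze all the new chains to within $2^{-2P}$, with loss $2^{-2P}$.

We have used $(b'+P)(P+1)=P^{O(1)}$ blocks. Take $R=C_4P$ so that this number times $2^{-R}$ is at most $2^{-P-2}$. All maps are contractions, so the replacements in Step 2 change each total product by at most $2^{-P-2}$. By nesting, both the variation and the loss are at most $2^{-P}$. The total length is $P^{O(1)}$.
\end{IEEEproof}

We now pass from chains to a whole layer.

\begin{lemma}\label{layer}
For each $P\ge2$ there is a $b$ with $2\le b\le P^{O(1)}$ as follows. Take cells with at most $P$ neurons in all, each passive or of rank at most $r$. Drive them through $b$ consecutive nonempty time intervals, where the gates and offsets in the $j$th depend only on $x_j\in N$. Suppose that the affine map of each interval has constant part of norm at most $2^P$, and that all products of consecutive gates have norm at most $2^P$.

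Then $N^b$ is covered, with loss $2^{-P}$, by transversals on which the linear and constant parts of every cell's total affine map vary by at most $2^{-P}$.
\end{lemma}
\begin{IEEEproof}
Let $R=P^{C_5}$, with $C_5$ large. We first freeze the linear parts on a block of $R^{O(1)}$ intervals. Passive cells need nothing here. For any other cell, write $W_j(x_j)$ for the linear part of the $j$th interval, and define
\[
|h|_j=\max_{j'\ge j,\ x}\|W_{j'}(x_{j'})\cdots W_{j+1}(x_{j+1})h\|.
\]
This norm lies between $\|h\|$ and $2^P\|h\|$, and it makes every $W_j(x)$ a contraction.

Fix coordinates so that single free intervals alternate with stretches of $2P^2$ fixed intervals, starting and ending with a stretch. By Lemma~\ref{rank}(i), the range of a stretch on a strand has dimension at most $r$. A free interval followed by a stretch is a contraction from one such range to the next. Padding with zero maps, each strand gives a chain of dimension $r$. There are at most $P$ strands. Lemma~\ref{freeze}, with parameter $R$, now covers the block with loss $2^{-R}$, so that each linear part varies by at most $2^{P-R}$ in Euclidean norm.

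Take $R$ such blocks, and write $h\mapsto A_j(y_j)h+c_j(y_j)$ for the map of a cell on the $j$th transversal. We have $\|c_j\|\le2^{O(P)}R^{O(1)}$. By telescoping, replacing every $A_j(y_j)$ by $A_j(1)$ changes the total map by at most $2^{O(P)-R}R^{O(1)}$. After this replacement the linear part is constant, and the constant part is
\[
\sum_{j=1}^RA_R(1)\cdots A_{j+1}(1)\,c_j(y_j).
\]
Apply Lemma~\ref{decouple} to these sums, for all cells together, in a vector group of dimension at most $P$. Since $N$ is perfect, there is a word system of bounded length made of commutators, and it gives $\theta=0$. Take $B$ to be a cube of diameter $2^{-P-1}$, and $B'$ a cube of side $2^{O(P)}R^{O(1)}$. The loss is at most
\[
2^{O(P^2+P\log R)-\Omega(R)}.
\]
For large $C_5$, nesting proves the lemma.
\end{IEEEproof}

\subsubsection*{Induction}

We prove Theorem~\ref{main}(a) by induction over the layers.

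\begin{definition}
A \emph{cube} of length $M$ is a family of inputs $\varphi_1(x_1)\ldots\varphi_M(x_M)$, indexed by $x\in N^M$. Each \emph{segment} $\varphi_j(x_j)$ is a nonempty word whose length does not depend on $x_j$. The last symbol of the input does not depend on $x$. For some fixed $m_1,m_2\in\M$, the input induces the map $m_1\pi(x)m_2$.
\end{definition}

First we represent the elements of $N$ by words of one common length. Choose any word $\omega_x$ for each $x\in N$. Each element is a product of commutators, and $x^{-1}=x^{|N|-1}$. So each element has a word that uses every $\omega_x$ a multiple of $|N|$ times. Padding with the words $\omega_x^{|N|}$, which induce $e$, makes all these multiplicities equal. We obtain $|N|$ \emph{code words} of a common length $T$.

Cut the first $n-1$ symbols into slots of length $T$. If $M\le\sqrt n$ and $n$ is large, then at least $M$ slots hold code words, except with probability $2^{-\Omega(n)}$. Condition on the positions of the first $M$ such slots, and on all symbols outside them. Their elements $x_1,\ldots,x_M$ are independent and uniform, and the input induces
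\[
c_Mx_Mc_{M-1}\cdots c_1x_1c_0
\]
with fixed $c_j\in\M$. Each inner $c_j$ may be replaced by $ec_je\in G$. As $N$ is normal in $G$, we can move these to the left and rename the resulting conjugates of the $x_j$. Thus, up to mass $2^{-\Omega(n)}$, the input distribution is a mixture of uniform distributions on cubes of length $M$.

Call a cube \emph{settled through layer $i$} if readings of layers $1,\ldots,i$ have been chosen on all its inputs so that
\begin{itemize}
\item the readings during segment $j$ depend only on $x_j$, and
\item the readings at the last time of each segment do not depend on $x$.
\end{itemize}
Every cube is settled through layer $0$. Put $P=8s$, take $b$ from Lemma~\ref{layer}, and start with $M=b^L$. The hypothesis $s^{CL}\le n$, with $C$ large, ensures that $n$ is large and $M\le\sqrt n$.

Suppose a cube is settled through layer $i-1$. The gates and offsets of layer $i$ in segment $j$ then depend only on $x_j$. All contents, and the constant parts of all segment maps, have norm at most $n2^{2p}\le2^{3p}$. Group the segments into blocks of $b$, and apply Lemma~\ref{layer} to each block. A choice of one transversal per block gives a cube, $b$ times shorter, whose segments are the blocks. It is still settled through layer $i-1$.

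Consider a cell of layer $i$ on this new cube. Let $\bar h_j$ be its content at the end of block $j$ when all indices equal $1$. For any index, the map of block $j$ sends $\bar h_{j-1}$ to within $2^{-P}(1+2^{3p})$ of $\bar h_j$. On any input of the cube, the true content at the end of block $j$ is therefore within
\[
n\,2^p\,2^{-P}(1+2^{3p})\le2^{5p+1-P}
\]
of $\bar h_j$. Choose $\bar h_j$ as the reading at that time. Earlier in block $j$, choose the vector obtained by running \eqref{rec} from $\bar h_{j-1}$. These readings have error at most $2^{6p+1-P}\le2^{-p}$, so they are allowed. They settle the cube through layer $i$.

After $L$ rounds we have cubes of length $1$, settled through every layer. We have used at most $n$ blocks, so the total mass lost is at most
\[
2^{-\Omega(n)}+n2^{-8s}\le2^{-s}.
\]
On a final cube, the last symbol and the chosen readings at time $n$ are constant. Hence so is the prediction. The induced map $m_1ym_2$ runs uniformly over one class, by Lemma~\ref{classes}. The mean score on the cube is therefore at most the value of $\beta$ on that class. Averaging over the mixture proves (a). \hfill$\blacksquare$

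\subsubsection*{Attaining the Bound}

A copy of any motif can serve as a \emph{register}. It passes one integer round a fixed cycle, with weight $1$ to keep it or weight $0$ to erase it, and adds an integer offset. Rounding a reading recovers the integer.

For (c), put $b=\lceil n^{1/L}\rceil$. Layer $i$ uses $b$ registers to hold codes for the maps induced by the completed blocks of length $b^{i-1}$ in the current block of length $b^i$. Each code is computed when its block ends, from the layer below or, for $i=1$, from the input symbol. All blocks are deemed to end at time $n$. The top layer then determines $[a_1\ldots a_n]$. This is the usual tree construction; compare \cite{Liu}.

For (b), we first show that three layers of bounded width can maintain the running product of inputs from a small simple group $S$. If $S$ is cyclic, one register counts. Otherwise lift the inputs to a finite group $H\subset O(r)$ that maps onto $S$, and take $T$ from Lemma~\ref{rank}(ii).
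\begin{itemize}
\item The first layer holds the last $2T$ inputs in registers.
\item The second is one copy of $D$. At time $T$ it is loaded with a vector whose $|H|$ images are at least $1$ apart. During each later block of $T$ steps it applies the product of the previous block's inputs.
\item The third is a register. At the end of each block it records the element of $H$ read from the second layer.
\end{itemize}
The first and third layers determine the running product at every time. All products of gates are bounded, because complete blocks act by elements of $H$.

The Krohn--Rhodes theorem \cite{KR} states that every finite automaton is simulated by a cascade of two-state reset machines and simple groups dividing its transition monoid. Here \emph{dividing} means being a quotient of a subgroup. In the cascade, the input of each component is a function of the current symbol and of the previous states of the earlier components. A reset machine is a register. So if all simple groups dividing its monoid are small, an automaton is simulated by copies of $D$, with bounded depth and width and with precision $O(\log n)$.

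Apply this to $\bar J$, with an identity adjoined, acting on itself. A simple group dividing this monoid divides a composition factor of $G/N$, by Lemma~\ref{classes}, and so is small. Put a layer of registers underneath that stores input blocks of length $\lceil C'\log n\rceil$. A block induces an element of $J$ as soon as it contains a fixed word for $e$. For large $C'$, all complete blocks do so except with probability $1/(2n)$. At the end of such a block, feed its class to the cascade. At all other times, feed the identity. The cascade and the final incomplete block then determine $\langle[a_1\ldots a_n]\rangle$.

Predict the most common output on this class. If $N$ is trivial, the prediction is correct. Otherwise, the decomposition into cubes with $M=1$ shows that this rule succeeds with probability at least $\alpha_r(n)-2^{-\Omega(n)}$. For bounded $n$ the registers can store the whole input. This proves (b). \hfill$\blacksquare$

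The same argument decides when there need be no errors at all.

\begin{corollary}
Suppose all states are reachable. Networks of rank at most $r$, bounded depth and memory $n^{o(1)}$ can report the state at every time $t\le n$, for every input and all readings, if and only if every simple group dividing $\M$ is small.
\end{corollary}
\begin{IEEEproof}
Sufficiency was just shown. Conversely, suppose a subgroup $H$ of $\M$ has a simple quotient that is not small. Then $N=N_r(H)$ is nontrivial, so for some state $q$ the map $y\mapsto yq$ is not constant on $N$. Take a word leading to $q$, then $b^L$ code words for elements of $N$, and then the code word for the identity. For large $n$ this is a cube of inputs of length at most $n$. The induction gives a cube of length $1$ on which the final readings are constant and the final state is not.
\end{IEEEproof}

\subsubsection*{Nonlinear Neurons}

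A \emph{$K$-valued cell}, with $K\ge2$, has neurons that take $K$ values, start at fixed values and are read exactly. Each neuron is updated by an arbitrary function of the previous values of its in-neighbours in the motif, of $t$ and $a_t$, and of the lower readings.

\begin{theorem}\label{finite}
Call a simple group small if it is abelian or divides $\Sym(K^r)$, and define $\alpha_r(n)$ accordingly. Then Theorem~\ref{main}(a) holds for networks of $K$-valued cells of rank at most $r$ together with passive cells, with $C$ depending also on $K$. Parts (b) and (c) hold for the complete motif on $r$ neurons, with loops, together with passive cells.
\end{theorem}
\begin{IEEEproof}
In Lemma~\ref{freeze}, replace spaces of dimension $k$ by sets of size $k\le K^r$, and contractions by arbitrary maps. The induction starts at $k=1$. Give a bijection determinant $1$ and any other map determinant $0$. All approximations become equalities.

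In Step 1, the product of a lossy chain is a bijection with probability at most $\exp(-C_2R)$. For the other chains take $\delta=1/2$, so that all maps on the chosen interval are bijections. Lemma~\ref{law} applies to the set of tuples of $k\times k$ permutation matrices. With error $1/4$, it gives a word system that is exactly trivial on them. Use Lemma~\ref{decouple} with $\Gamma=B'$ a power of $\Sym(k)$, with $B=\{1\}$ and $\theta=0$. A map that is not a bijection has its range in a set of size $k-1$, so Steps 2 and 3 are unchanged.

In Lemma~\ref{layer}, the cut from Lemma~\ref{rank}(i) shows that a fixed stretch takes at most $K^r$ values on each strand. Each strand thus gives a chain of sets, which we pad to size $K^r$. Passive cells are treated as before. The block maps of the $K$-valued cells are now exactly constant, so their exact readings settle the cube. The rest of the proof of (a) is the same.

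For (b) and (c), a complete cell is an arbitrary machine with $K^r$ states. A bounded number of them, started at different states, maintain a product in any subgroup of $\Sym(K^r)$. They also provide the reset machines. Counters and block storage are passive.
\end{IEEEproof}

\section{Discussion}

For automata driven by random input, Theorem~\ref{main} reduces the choice of topology to the choice of one number. At bounded depth and memory $n^{o(1)}$, two motifs of equal rank reach the same accuracy on every automaton. Dense feedback is not needed: a ring of $k$ neurons with one loop has $k+1$ arcs, and matches the complete graph with its $k^2$. On the other hand, many small cells cannot replace one cell of high rank. This agrees with the experiments of \cite{Dubinin}, where performance on permutation tasks improves with block size.

Aggregation does not remove the obstacle. A weighted vote of $n^{o(1)}$ such networks is again such a network, so it obeys the same bound for every choice of weights. The obstacle is also not a shortage of storage, since the automaton itself needs only a bounded number of bits.

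The results have limits. They describe what a network can represent, and do not say that back propagation will find the weights. They do not cover unrestricted attention, or nonlinear feedback on real values. The constant $C$ comes from compactness, so the bounds are asymptotic. The best exponent between $1/(CL)$ and $1/L$ remains open, as does the exact threshold for $K$-valued neurons on a sparse motif.

\appendices
\section{The Monster and Shuffled Cards}

To evaluate $\kappa$ we use the theorem of Feit and Tits \cite{FT}; see also \cite[Sec.~5.3]{KL}. Suppose a nonabelian simple group $S$ is a quotient of a finite subgroup of $\GL_k(\mathbb C)$. Then either $S$ has a nontrivial complex projective representation of degree at most $k$, or $S$ embeds in $\mathrm{Sp}_{2j}(2)$ with $2^j\le k$.

\begin{example}[The Monster]
Let random bits choose between two generators of the Monster $\mathbb M$, and let the answer be their product. The Monster has trivial Schur multiplier, and its smallest nontrivial complex representation is real, of degree $196883$ \cite{Atlas}. Its order is divisible by $59$, and $2$ has order $58$ modulo $59$. An embedding in $\mathrm{Sp}_{2j}(2)$ thus needs $j\ge29$. Hence $\kappa(\mathbb M)=196883$, and
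\[
\alpha_r(n)=\begin{cases}1/|\mathbb M|,& r\le196882,\\ 1,& r\ge196883.\end{cases}
\]
A nonabelian simple group dividing $\Sym(k)$ acts faithfully on at most $k$ points \cite{KP}. The least degree of such an action of $\mathbb M$ is $97239461142009186000$ \cite{Atlas}, which lies between $2^{66}$ and $2^{67}$. By Theorem~\ref{finite}, binary networks of rank at most $66$ with $s^{CL}\le n$ are within $2^{-s}$ of chance. Completely connected cells of $67$ binary neurons predict perfectly.
\end{example}

\begin{example}[A deck of cards]
Shuffle $c\ge9$ cards by random transpositions, and ask for the position of a marked card. The least degree of a nontrivial complex projective representation of $A_c$ is $c-1$, and faithful representations in characteristic $2$ have degree at least $c-2$ \cite[Sec.~5.3]{KL}. Hence $\kappa(A_c)=c-1$. We get $\alpha_r(n)=1$ for $r\ge c-1$, and $\alpha_r(n)=1/c$ otherwise. So every increase of rank beyond $7$ makes new sequences predictable.
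\end{example}

\begin{example}[Piles of cards]
Take $9$ piles of $20$ cards. Each random move swaps two piles, or swaps two cards within a pile. We again ask for the position of a marked card. For $r\le7$ the group $N$ is transitive on all $180$ positions. For $8\le r\le18$ it is $A_{20}^9$, and for $r\ge19$ it is trivial. The accuracy climbs from $1/180$ to $1/20$ to $1$.

With $20$ piles of $9$ cards there is no middle step. For $r\le18$ the group $N$ permutes the piles transitively. Being normal, it then contains $A_9^{20}$, and the accuracy stays at $1/180$. A network of rank $8$ can follow the shuffling of a single pile, but this gains nothing while it cannot follow where the piles go.
\end{example}

\end{document}
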